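# ON OCCUPATION TIMES OF ANNEALING PROCESSES WITHOUT MONOTONE COOLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous time simulated annealing on a finite set, with a deterministic temperature $T(t)$ that tends to 0 but is otherwise only measurable. For $0<d\le\infty$ we give a necessary and sufficient condition on $T$ for convergence in probability to the global minima set on every weakly reversible landscape of depth less than $d$. A density version of the condition is necessary and sufficient for the fraction of time spent in that set to tend to 1 in probability on all these landscapes. The same holds almost surely if $\liminf T(t)\log t\ge d$. As applications, we find the exact threshold for a two-level reheating schedule and show that the exponent in the regularity assumption of Chow and Hsieh cannot be lowered.

*Key Words:* Simulated annealing, non-monotone cooling, occupation times, upcrossing inequality.

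## 1. Introduction.

Simulated annealing looks for the minima of a cost function $U$ on a set $S$ with $N$ elements. Given an irreducible nonnegative matrix $p$, it is the Markov process $\{X(t):t\ge0\}$ with rates

$$q_{ij}(t)=p(i,j)\,\lambda(t)^{(U(j)-U(i))^+}\quad(j\ne i),\qquad \lambda(t)=e^{-1/T(t)}.\tag{1.1}$$

Throughout, $T$ is a positive measurable function with $T(t)\to0$.

A state $j$ is *reachable from $i$ at height $H$* if some path of positive $p$-steps leads from $i$ to $j$ and has $U\le H$ at all its states. We always assume that this relation is symmetric for each $H$ (weak reversibility), and call $(S,p,U)$ a *landscape*. Let $\underline S$ be the set of global minima. The *depth* of $i\notin\underline S$ is the least $a\ge0$ such that a state of lower cost is reachable from $i$ at height $U(i)+a$. States of $\underline S$ have depth $\infty$. The largest finite depth is denoted by $d_H$ (it is 0 if $\underline S=S$). Put

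$$\gamma_i(t)=\int_0^t1_{\{X(s)=i\}}\,ds,\qquad \gamma(t)=\sum_{i\notin\underline S}\gamma_i(t).$$

The classical theory uses two conditions, which we label as in [5].

**(A.1; E)** $\quad\int_0^\infty\lambda^E(t)\,dt=\infty$.

**(A.2; E)** $\quad\lambda'(t)=o(\lambda^{E+1}(t))$.

For nonincreasing $T$, Hajek [8] proved that $P(X(t)\in\underline S)\to1$ from every initial state if and only if (A.1; $d_H$) holds; see also Tsitsiklis [14]. Chiang and Chow [3, 4] obtained convergence under (A.1; $d_H$) with (A.2; $d_H$) in place of monotonicity. Chow and Hsieh [5] deduced that $\gamma(t)/t\to0$ a.s. if, in addition, some power of $\lambda$ is integrable. Other laws of large numbers, for monotone or regular schedules, are due to Gantert [7], Miclo [11], Bouguet and Cloez [2], and Benaïm, Bravo and Faure [1].

Temperatures that rise from time to time are also of interest. Hajek and Sasaki [9] gave problems for which no monotone schedule is optimal. Kolonko and Tran [10] gave sufficient conditions for convergence when the temperature depends on the search. We know of no earlier necessary and sufficient condition for schedules that oscillate freely. This paper determines all schedules that succeed on every landscape of depth less than a given $d$.

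For a set $I$ of times and $a\ge0$, let

$$A_a(I)=\int_I\lambda^a(t)\,dt .$$

This measures the number of chances that $I$ offers for a jump of height $a$. Let $|G|$ denote Lebesgue measure. Let $n_a(G)$ be the least number of intervals $J$ with $A_a(J)\le1$ needed to cover $G$. Both $A_a$ and $n_a$ are nonincreasing in $a$.

**Definition.** Let $0<\varepsilon<b$. A measurable set $G$ is a *$(b,\varepsilon)$-soak* if, for some $\eta\in(0,1)$,

$$\lambda\ge\eta\ \text{ on }G,\qquad |G|\ge\eta^{-b+\varepsilon},\qquad n_a(G)\le\eta^{a-b-\varepsilon}\ \text{ for }0\le a\le b.\tag{1.2}$$

A compact interval $I$ is a *$(b,\varepsilon)$-defect* if $A_b(I)=1$ and $I$ contains no $(b,\varepsilon)$-soak.

When $\lambda\equiv\eta$, an interval with $A_b=1$ has length $\eta^{-b}$ and splits into about $\eta^{a-b}$ intervals with $A_a=1$. A soak is a set of warm times clustered in the same way. Such clustering is irrelevant to a single jump of height $b$, but it is needed for a climb of that height through intermediate wells.

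For $D>b$, let $R(b,\varepsilon,D)$ be the set of $t$ for which there is a $(b,\varepsilon)$-defect $[r,s]$ with $s\le t$ and $A_D([r,t])\le1$. It is a union of nondegenerate intervals, hence measurable. Our conditions are the following.

**(A.1; d−)** (A.1; E) holds for every $E<d$.

**(B.1; d)** Whenever $0<\varepsilon<b<d$, there is a time after which no $(b,\varepsilon)$-defect begins.

**(B.2; d)** Whenever $0<\varepsilon<b<D<d$, $\ |R(b,\varepsilon,D)\cap[0,t]|=o(t)$.

Under (A.1; d−), condition (B.1; d) says that each set $R(b,\varepsilon,D)$ with $D<d$ is bounded. It then implies (B.2; d).

**Theorem 1.** *Let $0<d\le\infty$.*

(i) *Assume* (A.1; d−) *and* (B.1; d). *Then $P(X(t)\in\underline S)\to1$ for every landscape with $d_H<d$ and every initial distribution.*

(ii) *If either condition fails, this conclusion is false for some landscape with symmetric $p$ and $d_H<d$. If only* (B.1; d) *fails, the landscape can be chosen so that $\liminf P(X(t)\in\underline S)=0$ for every initial distribution.*

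**Theorem 2.** *Let $0<d\le\infty$.*

(i) *$\gamma(t)/t\to0$ in probability, for every landscape with $d_H<d$ and every initial distribution, if and only if* (A.1; d−) *and* (B.2; d) *hold.*

(ii) *Assume $\liminf T(t)\log t\ge d$. Then $\gamma(t)/t\to0$ a.s., for every such landscape and initial distribution, if and only if* (B.2; d) *holds.*

The conditions can be checked in concrete cases. One such case is the following *reheating schedule*. Fix $c_1>c_2>0$, $0\le b_1<c_1$ and $0\le b_2<c_2$. Time after $t=2$ is divided into cycles. A cycle beginning at $t$ has a hot phase of length $t^{b_1/c_1}$ at temperature $c_1/\log t$, followed by a cold phase of length $t^{b_2/c_2}$ at temperature $c_2/\log t$. Put

$$b^*=\frac{c_1b_2-c_2b_1}{c_1-c_2}.$$

**Theorem 3.** (i) (B.1; d) *holds if, for every $b<d$,*

$$\limsup_{s\to\infty}\ \sup\{T(t)/T(s):\ t\ge s,\ A_b([s,t])\le1\}\le1.\tag{1.3}$$

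(ii) *Consider the reheating schedule and let $d\le c_2$. If $b_2\le b_1$ or $d\le b^*$, then $P(X(t)\in\underline S)\to1$ and $\gamma(t)/t\to0$ a.s. on every landscape with $d_H<d$. Otherwise there is a landscape with symmetric $p$ and $d_H<d$, and a state $w\notin\underline S$, such that for every initial distribution*

$$P(X(t)=w)\to1\qquad\text{and}\qquad\gamma_w(t)/t\to1\ \text{ a.s.}\tag{1.4}$$

(iii) *Let $0\le E<D<c$ and $\delta>0$. There is a schedule satisfying* (A.2; E) *and*

$$c\le\liminf T(t)\log t\le\limsup T(t)\log t\le(1+\delta)c,$$

*and a landscape with symmetric $p$ and $d_H=D$, such that* (1.4) *holds for some $w\notin\underline S$.*

Condition (1.3) restricts heating only. It holds if $T=(1+o(1))T_0$ with $T_0$ nonincreasing. It also holds if $d<\infty$ and $\lambda$ is continuously differentiable with $\lambda'\le C\lambda^{d+1}$. Part (iii) shows that (A.2; $d_H$) cannot be replaced in [5, Theorem 2(i)] by (A.2; E) with $E<d_H$.

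Theorem 1 is proved in Sections 2 and 3, and Theorems 2 and 3 in Sections 4 and 5. We first make some remarks.

**Remark 1.** For a single landscape and a non-monotone schedule, (A.1; $d_H$) is neither sufficient nor necessary. Theorem 3 gives the first assertion, and the end of Section 5 gives the second. This is why our criteria concern the whole class $d_H<d$.

**Remark 2.** We do not treat the boundary case $d_H=d$, the division of time among several global minima, or discrete time. The proof of sufficiency uses the possibility of several jumps in a short interval.

**Remark 3.** The main tool is the upcrossing inequality in Lemma 2.1(ii). The induction over cups in the other half of that lemma follows the pattern of Freidlin and Wentzell [6] and Hajek [8]. Transport by an oscillating temperature is known in physics as a temperature ratchet [12], and the landscape of Section 3 is a ratchet driven by an arbitrary defect. The functions $\mu_j$ used there resemble the fictive temperature of Tool [13].

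## 2. Proof of Theorem 1(i).

Let $W_n$ be compact intervals such that $\bar\lambda_n=\sup_{W_n}\lambda\to0$ and

$$\text{for each }0<\varepsilon<b,\quad W_n\text{ contains no }(b,\varepsilon)\text{-defect when $n$ is large.}\tag{2.1}$$

Below, $I$ is any subinterval of $W_n$. The symbols $P_i,\mathbf E_i$ refer to the process started from $i$ at the left end of $I$. Constants, and the meaning of "$n$ large", may depend on the landscape and on fixed parameters, but never on $I$.

For $u<v$, an *upcrossing* of $(u,v)$ is a time interval $J=[r,s]$ such that

$$U(X(r-))\le u,\qquad u<U(X)<v\ \text{ on }[r,s),\qquad U(X(s))\ge v .$$

We allow $r=s$, which is a single jump. The *fall* $f(J)$ is the maximum of $U(X(t'))-U(X(t''))$ over $r\le t'\le t''<s$. It is 0 if $r=s$.

**Lemma 2.1.** *Fix a landscape, levels $u\le v$, and $\varepsilon>0$. The following hold for $n$ large.*

(i) *Suppose that a state of cost less than $u$ is reachable from $i$ at height $v$. If $m\ge0$ is an integer and $A_{v-u+\varepsilon}(I)\ge m$, then*

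$$P_i\big(u\le U(X)\le v\text{ throughout }I\big)\le e^{-m}.$$

(ii) *If $v-u>\varepsilon$, there are constants $\kappa>0$ and $C$ such that for every $i$*

$$\mathbf E_i\sum_J\exp\{\kappa A_{f(J)+\varepsilon}(J)\}\le C\,A_{v-u-\varepsilon}(I),\tag{2.2}$$

*where $J$ runs over the upcrossings of $(u,v)$ in $I$.*

*Proof.* Fix a finite set $\mathcal E\subset\mathbb R$. We prove the lemma for all $\varepsilon$, all $u,v\in\mathcal E$ and all landscapes with costs in $\mathcal E$, by induction on the width $v-u$. Part (ii) will follow from both parts at smaller widths. Part (i) will follow from part (ii) at positive widths not exceeding its own. At width 0 it therefore needs no induction hypothesis.

*Part (ii).* Put $h=v-u$ and $\varepsilon'=\varepsilon/3$. We may assume that $\varepsilon$ is smaller than every gap in $\mathcal E$. Single jumps contribute at most $CA_h(I)$ to (2.2).

Consider an upcrossing $J=[r,s]$ with $r<s$. Let its fall $a=v'-u'$ be attained from cost $v'$ to cost $u'$, so that $u<u'\le v'<v$. There are finitely many pairs $(u',v')$, and we fix one. Let $s_1$ be the first time in $J$ at which the cost is $v'$. Let $r_2$ be the time of the last jump in $J$ from a state of cost $u'$. Then $s_1<r_2$.

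Since the fall is maximal, the cost is at most $v'$ on $[r,r_2)$ and at least $u'$ on $[s_1,s]$. Thus $J$ consists of three pieces:

- an upcrossing $J_1=[r,s_1]$ of $(u,v')$;
- a stay in the band $u'\le U\le v'$ during $[s_1,r_2)$;
- an upcrossing $J_2=[r_2,s]$ of $(u',v)$.

The falls of $J_1,J_2$ are at most $a$. Their widths $h_1=v'-u$ and $h_2=v-u'$ satisfy

$$a<h_1,h_2<h,\qquad h_1+h_2=h+a.$$

By weak reversibility, $X(r-)$ is reachable from $X(s_1)$ at height $v'$. Its cost is less than $u'$, so part (i) applies to the middle piece.

Let $B$ be a subinterval of $I$, and let $\kappa\le1/2$ be valid for the two smaller upcrossings with parameter $\varepsilon'$. Classify $J$ by the integer $m\ge0$ with $m<A_{a+\varepsilon'}([s_1,r_2])\le m+1$. Apply the strong Markov property at $s_1$, and again when $A_{a+\varepsilon'}$ has increased by $m$ after $s_1$. Summing over the upcrossings of the fixed type, we get

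$$\begin{aligned}\mathbf E_i\sum_{J\subset B}e^{\kappa A_{a+\varepsilon'}(J)}&\le CA_{h_1-\varepsilon'}(B)\sum_{m\ge0}e^{\kappa(m+1)}e^{-m}\,A_{h_2-\varepsilon'}(B)\\&\le C'A_{a+\varepsilon'}(B)\,A_{h-\varepsilon}(B).\end{aligned}\tag{2.3}$$

The last step uses the convexity of $x\mapsto\log A_x(B)$. Indeed, $h_1-\varepsilon'$ and $h_2-\varepsilon'$ lie between $a+\varepsilon'$ and $h-\varepsilon$, and the two pairs have the same sum.

Now cut $I$ into consecutive blocks with $A_{a+\varepsilon'}=1$, the last possibly smaller. If $J$ meets exactly $l$ blocks, then $A_{a+\varepsilon'}(J)\ge l-2$. Apply (2.3) to each union of $l$ consecutive blocks. Every block lies in at most $l$ such unions, so

$$\mathbf E_i\sum_{J\subset I}e^{\frac\kappa2A_{a+\varepsilon'}(J)}\le C'\sum_{l\ge1}e^{-\kappa(l-2)/2}\,l^2\,A_{h-\varepsilon}(I).$$

Since $A_{a+\varepsilon}\le A_{a+\varepsilon'}$, this gives (2.2) with $\kappa/2$.

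*Part (i).* By weak reversibility, the hypothesis on $i$ remains true of the current state while the process stays in the band. It therefore suffices to treat $m=1$. Put $a=v-u$ and $b=a+\varepsilon$. We may assume $A_b(I)=1$.

Replace $U$ by $\max(U,u)$. This preserves weak reversibility and does not alter the process before it leaves the band. Call a class of states mutually reachable at some height a *cup*. Let $Z_0$ be the cup of $i$ at height $v$, and let $z_0\in Z_0$ be a state whose original cost was less than $u$. The new cost takes values in $[u,v]$ on $Z_0$ and is minimal at $z_0$. We shall show that

$$P_i\big(X\in Z_0\setminus\{z_0\}\text{ throughout }I\big)\to0\tag{2.4}$$

uniformly in $I$.

Let $\delta>0$ be small. By (2.1), $I$ contains a $(b,\delta)$-soak $G$, whose level $\eta$ is at most $\bar\lambda_n$. For every interval $J$ and every $x\ge0$,

$$|G\cap J|\le\eta^{-x}A_x(J).\tag{2.5}$$

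Write $V_x(t,K)=\{s\ge t:A_x([t,s])\le K\}$. Let $\mathcal X$ consist of 0 and the numbers $h-2\delta$, where $h\in(0,a]$ is a difference of elements of $\mathcal E$. Define $G_0=G$ and

$$G_{m+1}=\{t\in G_m:\ |G_m\cap V_x(t,1)|\ge\eta^{-x+3\delta}\text{ for all }x\in\mathcal X\}.$$

In an interval with $A_x\le1$, the points of $G_m$ that fail the requirement for $x$ have measure at most $\eta^{-x+3\delta}$. The covering bound in (1.2) then gives $|G_m\setminus G_{m+1}|\le C\eta^{-b+2\delta}$. Hence, for each fixed $m$ and $n$ large,

$$|G_m|\ge\tfrac12\eta^{-b+\delta}.\tag{2.6}$$

Let $Z\subset Z_0$, $H\ge\max_ZU$ and $x=H-\min_ZU$. We say that $Z$ is *filled up to $H$* if there is an integer $K$, independent of $\delta$, with the following property. For each $m$ and $n$ large, all $i',j\in Z$ and all $t\in G_{m+K}$,

$$\int_{G_m\cap V_x(t,K)}P\big(X(s)=j,\ X\in Z\text{ on }[t,s]\ \big|\ X(t)=i'\big)\,ds\ \ge\ \eta^{U(j)-H+K\delta}.\tag{2.7}$$

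Increasing $K$ preserves this property. If $z$ minimizes $U$ on $Z$, then (2.5) and (2.7) provide a deterministic $s\in G_m\cap V_x(t,K)$ such that

$$P\big(X(s)=z,\ X\in Z\text{ on }[t,s]\ \big|\ X(t)=i'\big)\ge\eta^{K\delta}/K.\tag{2.8}$$

We establish three facts.

(a) *A singleton $\{j\}$ is filled up to $U(j)$.* The probability of making no jump for one unit of time is bounded below. The definition of $G_{m+1}$ with $x=0$ therefore gives (2.7) with $K=4$.

(b) *Suppose $Z$ is filled up to $H$. Let $H'\in\mathcal E$ with $H<H'\le v$, and suppose every jump out of $Z$ leads to a cost at least $H'$. Then $Z$ is filled up to $H'$.*

Keep $x,K,z$ as above and put $h=H'-U(z)\le a$. Start from $i'\in Z$ at a time $t\in G_{m+2K+1}$. Choose $s_0\in G_{m+K+1}$ as in (2.8), and let

$$F=G_{m+K}\cap V_{h-2\delta}(s_0,1),\qquad\text{so that}\quad|F|\ge\eta^{-h+5\delta}.$$

To leave $Z$ from $z$, the process must make an upcrossing of $(U(z),H')$. By part (ii), for $s\in F$ the probability of this during $[s_0,s]$ is at most

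$$CA_{h-\delta}([s_0,s])\le C\bar\lambda_n^\delta\le\tfrac12 .$$

Let $\pi(s')$ be the integrand of (2.7) at time $s'$. The Markov property at $s_0$ and at $s$ gives

$$\int_{G_m\cap V_x(s,K)}\pi(s')\,ds'\ge\frac1{2K}\,\eta^{U(j)-H+2K\delta}\qquad(s\in F).$$

Integrate over $s\in F$. By (2.5), each $s'$ is counted for a set of $s$ of measure at most $K\eta^{-x}$. Since $x-h-H=-H'$, we obtain

$$\int_{G_m\cap V_h(t,2K+1)}\pi(s')\,ds'\ge\frac1{2K^2}\,\eta^{U(j)-H'+(2K+5)\delta}.$$

This proves (b), with the constant $2K+6$.

(c) *Every cup $Z\subset Z_0$ is filled up to $H=\max_ZU$.*

We use induction on the size of $Z$. Partition $Z$ into pieces: the singletons of cost $H$, and the maximal cups contained in $Z\cap\{U<H\}$. By (a), the induction hypothesis and (b), every piece is filled up to $H$, with a common constant $K$.

Suppose that $j$ lies in a piece, $j'\in Z$ lies outside that piece, and $p(j,j')>0$. On $G$ we have $q_{jj'}\ge p(j,j')\eta^{H-U(j)}$. Start anywhere in the piece at a time in $G_{m+K}$. By (2.7), with probability at least $p(j,j')\eta^{K\delta}$ the first exit from the piece is the jump $j\to j'$, and it occurs in the domain of integration of (2.7). In particular it occurs at a time in $G_m$.

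Any two states of $Z$ are joined in $Z$ by a path that changes pieces fewer than $N$ times. Apply the preceding estimate at each change, lowering the index of $G_m$ by $K$ each time, and then apply (2.7) in the last piece. The exponent $x$ of each piece is at most that of $Z$. Hence (2.7) holds for $Z$ with the constant $NK+1$, which proves (c).

We can now prove (2.4). Let $K$ be the constant given by (c) for $Z_0$, and take $\delta<\varepsilon/(K+1)$. Cut $I$ into blocks with $A_a=K$, the last possibly smaller. By (2.5) and (2.6), at least $\eta^{-\varepsilon+\delta}/(2K)$ blocks meet $G_K$. Choose a point of $G_K$ in every second one of these.

If the process is in $Z_0$ at a chosen point, then by (2.8) it visits $z_0$ with probability at least $\eta^{K\delta}/K$. This visit takes place in $I$, no later than the next chosen point. The probability in (2.4) is therefore at most

$$\exp\{-\eta^{-\varepsilon+(K+1)\delta}/(4K^2)\},$$

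which tends to 0 uniformly. ∎

If (A.1; D) holds and $t$ is large, define $r_D(t)$ by $A_D([r_D(t),t])=1$. Then $r_D(t)\to\infty$.

**Lemma 2.2.** *Let $D>d_H$ and assume* (A.1; D). *Let $t_n\to\infty$. Suppose that, for each $0<\varepsilon<b<D$, the interval $[r_D(t_n),t_n]$ contains no $(b,\varepsilon)$-defect when $n$ is large. Then*

$$\max_iP\big(X(t_n)\notin\underline S\ \big|\ X(r_D(t_n))=i\big)\to0 .$$

*Proof.* Fix $j\notin\underline S$ and let $a$ be its depth. Choose $h>a$ so that no difference of costs lies in $(a,h)$. Choose $D_0$ with $a<D_0<\min(h,D)$, and put $W_n=[r_{D_0}(t_n),t_n]$. These intervals satisfy (2.1), since for $b\ge D$ they contain no interval with $A_b=1$. For small $\varepsilon$,

$$A_{a+\varepsilon}(W_n)\to\infty,\qquad A_{h-\varepsilon}(W_n)\to0 .$$

The next two assertions hold with probability tending to 1, uniformly in the state at the left end of $W_n$.

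First, by Lemma 2.1(ii), there are no times $s<s'$ in $W_n$ with $U(X(s'))-U(X(s))>a$.

Second, the process visits a state $z$ of depth greater than $a$ during $W_n$. To see this, start at a state $i'$ of depth at most $a$. By Lemma 2.1(i), with probability tending to 1 the process leaves the band $[U(i'),U(i')+a]$ before using the fraction $1/N$ of $A_{a+\varepsilon}(W_n)$. By the first assertion it leaves downward. Repeat from the new state. Fewer than $N$ such descents are possible, so a state of depth greater than $a$ is reached.

Suppose both assertions hold and $X(t_n)=j$. Then $j$ and $z$ are mutually reachable at height $U(z)+a$. If $U(j)>U(z)$, the depth of $j$ is less than $a$. If $U(j)\le U(z)$, a state of cost less than $U(z)$ is reachable from $z$, through $j$, at height $U(z)+a$. Both cases are impossible. Hence the conditional probability of $X(t_n)=j$ tends to 0. ∎

Theorem 1(i) follows from Lemma 2.2 with any $D\in(d_H,d)$ and any sequence $t_n\to\infty$.

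## 3. Proof of Theorem 1(ii).

Suppose first that (A.1; E) fails for some $0<E<d$. Take a path of three states with costs $0,E+1,1$, so that $d_H=E$. Started at the third state, the process never moves with positive probability.

The remaining case rests on the following lemma.

**Lemma 3.1.** *Let $0<\varepsilon<b<D$. There is a landscape with symmetric $p$ and $d_H=D$, and a state $w\notin\underline S$ with total jump rate $\lambda^D$, that has the following property. If $I_n$ are $(b,\varepsilon)$-defects with $\min I_n\to\infty$, then*

$$\min_iP\big(X\text{ visits }w\text{ during }I_n\ \big|\ X(\min I_n)=i\big)\to1 .$$

*Proof.* *The landscape.* Choose an integer $k\ge2b/\varepsilon$ and put

$$a_j=\frac{jb}k\ \ (0\le j<k),\qquad y=\frac b{k(k+2)},\qquad\sigma=\frac{y\varepsilon}{4b},$$

$$b_+=b-\sigma,\qquad b_-=b-2\sigma-ky .$$

Then

$$a_j+y\le b_-<b_+\quad\text{for all }j.\tag{3.1}$$

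Let $Q_0,\dots,Q_L$ be copies of the grid $\{0,1,2\}^k$, where $L\sigma\ge D$. Give the point $(x_j)\in Q_l$ the cost $l\sigma+\sum_jU_j(x_j)$, where

$$U_j(0)=0,\qquad U_j(1)=a_j+y,\qquad U_j(2)=y.$$

For $0\le l\le L$, add a state $s_l$ of cost $l\sigma+b_+$. Join it to the origin of $Q_l$ and, if $l<L$, to the corner $(2,\dots,2)$ of $Q_{l+1}$. Finally join $s_L$ to a state $w$ of cost $U(s_L)-D>0$. Put $p=1$ on all edges, in both directions.

The origin of $Q_0$ is the only global minimum. Changing one coordinate at a time and using (3.1), we see that every other state except $w$ has depth less than $b$. The state $w$ has depth $D$.

Inside a grid, the process moves as a chain $Y$ with independent coordinates until it exits. It exits *forward* from the origin at rate $\lambda^{b_+}$. Except in $Q_0$, it exits *backward* from the corner at rate $\lambda^{b_-}$. We shall see that backward exits are unlikely during a defect.

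*An integral estimate.* Write $I=I_n$ and $\bar\lambda=\sup_I\lambda$. Define $g_j$ and $\mu_j$ on $I$ by

$$g_j'=\tfrac13\lambda^{a_j}(\lambda^y-g_j),\qquad g_j(\min I)=0,\qquad\mu_j=g_j^{1/y}.$$

Clearly $0\le\mu_j\le\bar\lambda$. We claim that

$$\int_I\lambda^{b_-}\prod_j\mu_j^y\,dt\to0 .\tag{3.2}$$

For $q=(b-a_j)/y\ge1$, convexity gives $(g_j^q)'\le\frac13\lambda^{a_j}(\lambda^{qy}-g_j^q)$. Integrating,

$$\int_I\lambda^{a_j}\mu_j^{b-a_j}\,dt\le A_b(I)=1.\tag{3.3}$$

Cut $I$ into blocks with $A_{a_j}=1$, the last possibly smaller. If $\mu_j\ge\eta$ somewhere in a block, then $g_j\ge e^{-2/3}\eta^y$ throughout the next block. By (3.3), for $\eta<1$ there are at most $C\eta^{a_j-b}$ such blocks.

Let $\nu=\min(\lambda,\mu_0,\dots,\mu_{k-1})$ and $G_\eta=\{t\in I:\nu(t)\ge\eta\}$. Every $a\in[0,b]$ satisfies $a_j\le a\le a_j+\varepsilon/2$ for some $j$. Hence, for $n$ large and all $\eta\le\bar\lambda$,

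$$n_a(G_\eta)\le C\eta^{a-b-\varepsilon/2}\le\eta^{a-b-\varepsilon}.$$

Also $\lambda\ge\eta$ on $G_\eta$. Since $I$ contains no soak, we must have $|G_\eta|<\eta^{-b+\varepsilon}$. Therefore

$$\int_I\nu^{b-\varepsilon/2}\,dt\le b\int_0^{\bar\lambda}\eta^{b-\varepsilon/2-1}|G_\eta|\,d\eta\le C\bar\lambda^{\varepsilon/2}.\tag{3.4}$$

Let $M=\max(\lambda,\mu_0,\dots,\mu_{k-1})$ and $\Phi=\lambda^{b_--y}M^{b-b_-+y}$. By (3.1),

$$\Phi\le\lambda^b+\sum_j\lambda^{a_j}\mu_j^{b-a_j},$$

so $\int_I\Phi\le k+1$ by (3.3). With $\theta=y/b$ we have

$$\lambda^{b_-}\prod_j\mu_j^y\le\Phi^{1-\theta}\big(\nu^{b-\varepsilon/2}\big)^\theta.\tag{3.5}$$

Indeed, both sides are homogeneous of degree $b-2\sigma$ in $(\lambda,\mu_0,\dots,\mu_{k-1})$, so we may take $M=1$. The left side is then at most $\Phi\nu^y$, where $\Phi\le1$, $\nu\le1$ and $y\ge\theta(b-\varepsilon/2)$. Now (3.2) follows from (3.4), (3.5) and Hölder's inequality.

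*The motion during a defect.* Start $Y$ anywhere at a time $r\in I$. Let $\varphi$ take the values $0,1,3/2$ at $0,1,2$. Checking the three states, the generator of $Y_j$ maps $\varphi$ to a function bounded above by $\lambda^{a_j}(\lambda^y-\varphi/3)$. Consequently

$$P(Y_j(t)\ne0)\le\tfrac32e_j(t)+3\mu_j^y(t),\qquad e_j(t)=e^{-A_{a_j}([r,t])/3}.\tag{3.6}$$

By (3.1), $\int_r^{\max I}\lambda^{b_-}e_j\,dt\le3\bar\lambda^y$. The probability that the first exit from the grid is backward and occurs in $I$ is at most

$$\int_r^{\max I}\lambda^{b_-}\prod_j\big(\tfrac32e_j+3\mu_j^y\big)\,dt\le C\bar\lambda^y+3^k\int_I\lambda^{b_-}\prod_j\mu_j^y\,dt=o(1).$$

Next let $J=[r,r']\subset I$ have $A_{b_+}(J)=1$. By (3.6), the integral $\int_J\lambda^{b_+}1_{\{Y\ne0\}}\,dt$ has mean $O(\bar\lambda^y)$. The probability of no exit during $J$ is thus at most

$$\mathbf E\exp\Big\{-\int_J\lambda^{b_+}1_{\{Y=0\}}\,dt\Big\}\le e^{-1}+o(1).$$

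So for $n$ large, the first exit is forward and occurs in $J$ with probability at least $1/2$.

From $s_l$, with probability at least $1/3$ the first jump occurs within unit time and leads to $Q_{l+1}$, or to $w$ if $l=L$. It follows that, from any state, $w$ is visited with probability at least $6^{-L-1}$ during any subinterval of $I$ with $A_{b_+}=2L+2$. Since $A_{b_+}(I)\ge\bar\lambda^{-\sigma}\to\infty$, the Markov property completes the proof. ∎

If (B.1; d) fails, there are $(b,\varepsilon)$-defects $I_n$ with $b<d$ and $\min I_n\to\infty$. Apply Lemma 3.1 with $D\in(b,d)$. The probability of a jump out of $w$ during $I_n$ is at most $A_D(I_n)\to0$. Hence

$$\min_iP\big(X(\max I_n)=w\ \big|\ X(\min I_n)=i\big)\to1.\tag{3.7}$$

This proves Theorem 1(ii).

## 4. Proof of Theorem 2.

*Part (i).* The three-state example of Section 3 shows that (A.1; d−) is necessary. Assume it, and suppose that some $R(b,\varepsilon,D)$ with $D<d$ has positive upper density. Use the landscape of Lemma 3.1 with a depth $D'\in(D,d)$.

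As $t\to\infty$ in $R(b,\varepsilon,D)$, the corresponding defects $[r,s]$ satisfy $r\to\infty$ and $A_{D'}([r,t])\to0$. With probability tending to 1, the process reaches $w$ during $[r,s]$ and stays there until $t$. Thus $\limsup\mathbf E\gamma(t)/t>0$, and (B.2; d) is necessary.

For sufficiency, fix a landscape and $D\in(d_H,d)$. If $b'\le b$ and $b-b'+\varepsilon'\le\varepsilon$, then (1.2) and the monotonicity of $n_a$ show that a $(b',\varepsilon')$-soak is a $(b,\varepsilon)$-soak. Every $(b,\varepsilon)$-defect therefore contains a $(b',\varepsilon')$-defect, and only rational parameters need be considered.

Enumerate the sets $R(b,\varepsilon,D)$ with $b,\varepsilon$ rational as $R_1,R_2,\dots$. If $\tau_m$ increases fast enough, the set $R=\bigcup_m(R_m\cap[\tau_m,\infty))$ has density zero. Lemma 2.2 applies to every sequence tending to infinity outside $R$. Hence

$$\max_iP\big(X(t)\notin\underline S\ \big|\ X(r_D(t))=i\big)\to0\qquad(t\to\infty,\ t\notin R).\tag{4.1}$$

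In particular $\mathbf E\gamma(t)/t\to0$.

*Part (ii).* We use the following standard argument.

**Lemma 4.1.** *Let $Z\subset S$, $0<\rho<1$ and $g(t)=\max_iP(X(t)\notin Z\mid X(t-t^\rho)=i)$. If $\int_1^tg=o(t)$, then the fraction of time spent outside $Z$ tends to 0 a.s.*

*Proof.* Choose $q$ with $q-1>q\rho$. Let $\xi_m$ be the time spent outside $Z$ during $B_m=[m^q,(m+1)^q]$, and let $\bar\xi_m$ be its conditional mean given the path up to $m^q$. Then

$$\bar\xi_m\le(m+1)^{q\rho}+\int_{B_m}g,$$

so $\sum_{m\le n}\bar\xi_m=o(n^q)$. The martingale differences $(\xi_m-\bar\xi_m)/m^q$ are $O(1/m)$, so their series converges a.s. Kronecker's lemma gives $\sum_{m\le n}\xi_m=o(n^q)$ a.s. Since $(n+1)^q/n^q\to1$, the lemma follows. ∎

The assumption $\liminf T(t)\log t\ge d$ implies (A.1; d−). For $D<d$ it also gives $\lambda^D(t)\ge t^{-\rho}$ for some $\rho\in(0,1)$ and all large $t$. Thus $r_D(t)\ge t-t^\rho$ for large $t$. Under (B.2; d), the almost sure convergence follows from (4.1) and Lemma 4.1. Necessity follows from part (i).

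## 5. Proof of Theorem 3.

Fix $0<\varepsilon<b<d$. Let $I$ be an interval with $A_b(I)=1$ whose left end $t$ is large. We shall use the following observation:

$$\text{an interval }G\subset I\text{ with }\lambda\ge\eta\text{ on }G\text{ and }|G|\ge\eta^{-b+\varepsilon}\text{ is a }(b,\varepsilon)\text{-soak.}\tag{5.1}$$

Indeed, $n_a(G)\le1+A_a(G)\le2\eta^{a-b}$ for $a\le b$, and $\eta$ is small.

*Part (i).* For some $\zeta\in(0,1)$, the set $\{s\in I:\lambda(s)\ge\zeta\}$ has measure at least $\zeta^{-b+\varepsilon/2}$. Otherwise, integrating over $\zeta$ would give $A_b(I)\le C\sup_I\lambda^{\varepsilon/2}<1$.

Let $t'$ be the supremum of this set, and choose $\delta>0$ with $(1+\delta)(b-\varepsilon)\le b-\varepsilon/2$. By (1.3), for $t$ large we have $\lambda\ge\zeta^{1+\delta}$ on $[t,t')$. Now (5.1) applies with $G=[t,t')$ and $\eta=\zeta^{1+\delta}$.

*Part (ii).* Since $b<c_2$, we have $|I|=o(t)$. Put $\lambda_1=t^{-1/c_1}$ and $\lambda_2=t^{-1/c_2}$. Up to factors $1+o(1)$, these are the values of $\lambda$ in the hot and cold phases that meet $I$. A complete hot phase has $A_a\asymp\lambda_1^{a-b_1}$, and a complete cold phase has $A_a\asymp\lambda_2^{a-b_2}$. The first is of larger order exactly when $a>b^*$. Note that $b^*\le b_1$ if $b_2\le b_1$, while $b^*>b_2$ if $b_2>b_1$.

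Suppose that $b_2\le b_1$ or $d\le b^*$. If $I$ meets at most four phases, its intersection with one of them has $A_b\ge1/4$, and (5.1) applies. Otherwise $I$ contains complete phases of both kinds. If it meets $m$ cycles, its hot and cold parts have $A_a\asymp m\lambda_1^{a-b_1}$ and $A_a\asymp m\lambda_2^{a-b_2}$ respectively. There are two cases.

- If $b\le b^*$, the cold part carries a fixed fraction of $A_b(I)$. Then $|I|\ge C^{-1}\lambda_2^{-b}$, and (5.1) applies to $I$ itself.
- If $b>b^*$, then $b_2\le b_1$ and $m\asymp\lambda_1^{b_1-b}$. The hot part $G$ has $|G|\asymp\lambda_1^{-b}$. For $a\le b_1$, cover each hot phase separately. For $a>b_1$ we have $a>b^*$, and we cover all of $I$. Either way $n_a(G)\le C\lambda_1^{a-b}$ for $a\le b$, so $G$ is a soak.

Thus (B.1; d) holds, and Theorems 1 and 2 give the first assertion.

Now suppose that $b_1<b_2$ and $b^*<d$. Choose $b\in(b^*,d)$. We claim that, for small $\varepsilon$, every late interval $I$ with $A_b(I)=1$ is a defect. Such an interval meets $m\asymp\lambda_1^{b_1-b}$ cycles. Since $b>b^*$,

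$$|I|\le Cm\lambda_2^{-b_2}\le C\lambda_2^{-b+\alpha}$$

for some $\alpha>0$. Take $\varepsilon<\min(\alpha,(b_2-b_1)/2)$, and suppose that $G\subset I$ is a soak of level $\eta$.

The bound on $|I|$ rules out $\eta\le2\lambda_2$. Hence $G$ avoids the cold phases, and its measure in each cycle is at most $C\eta^{-b_1}$. Each cold phase has $A_{b_2}=1$, so an interval with $A_{b_2}\le1$ meets at most three cycles. It follows that

$$\eta^{-b+\varepsilon}\le|G|\le C\eta^{-b_1}n_{b_2}(G)\le C\eta^{b_2-b_1-b-\varepsilon}.$$

This is impossible for small $\eta$, and the claim follows.

Take the landscape of Lemma 3.1 with $D\in(b,d)$. Every large $t$ is the right end of a defect, whose length is $O(t^{b/c_2})$. Therefore (3.7) and Lemma 4.1, with $Z=\{w\}$, give (1.4).

*Part (iii).* Put $c_2=c$ and $c_1=(1+\delta)c$. Choose $E<b_1<b_2<D$ with $b_2$ so close to $b_1$ that $b^*<D$, and take $b\in(b^*,D)$.

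In the reheating schedule, replace each hot phase by a ramp. Along the ramp, $\lambda^{-b_1}$ moves at unit speed from its previous cold value to its hot value, and then to the next cold value. Round the corners within unit time inside the ramp, keeping the speed bounded. Then $|\lambda'|\le C\lambda^{1+b_1}$, so (A.2; E) holds. The stated bounds on $T(t)\log t$ also hold.

A ramp has length $O(\lambda_2^{-b_1})$, which is less than that of a cold phase. It has $A_b\asymp\lambda_1^{b-b_1}$, and it spends time at most $C\eta^{-b_1}$ in $\{\lambda\ge\eta\}$. These are the only properties of the hot phases used in the proof of the claim in part (ii). So, for small $\varepsilon$, every late interval with $A_b=1$ is again a defect. As before, the landscape of Lemma 3.1 with depth $D$ satisfies (1.4). This completes the proof of Theorem 3.

Finally we justify Remark 1. Keep the last schedule and the parameters $b,\varepsilon$. In the landscape of Lemma 3.1, choose $L$ with $L\sigma>c_1$ and change the cost of $w$ to $-1$. The proof of (1.4) is unaffected, because the jump out of $w$ still has height greater than $b$. Now $\underline S=\{w\}$, and the origin of $Q_0$ has depth $U(s_L)>c_1$. The process therefore converges in probability to the global minimum, and $\gamma(t)/t\to0$ a.s., although $\int_0^\infty\lambda^{d_H}\,dt<\infty$.
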